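# The price of linear independence: removing two redundant constraints can cost a double exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds of Goyens, Eftekhari and Boumal for Fletcher's augmented Lagrangian require constraints with independent gradients, and their constants depend on how the constraints are written. We show that no rewriting can make these constants moderate in general. For every large $n$, we construct a sparse quadratic system in $n$ variables, with two redundant equations, whose zero set is a compact manifold of dimension 13. On that manifold, the system is well conditioned uniformly in $n$. The manifold also admits equations with independent gradients, but all of them have condition number $2^{2^{\Omega(n)}}$. For each such description, there is a well-conditioned projection problem on which every smooth exact penalty whose gradient bounds the KKT residual up to a constant factor has a doubly exponential Hessian. Among well-conditioned quadratic systems with zero sets of fixed dimension, and for equations defined near the zero set, the example is extremal in two ways. Whenever the redundancy can be removed at all, the cost is at most doubly exponential, and it is bounded if only one equation is redundant.

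## 1 Introduction

Let $f\colon\mathbb R^n\to\mathbb R$ and $h\colon\mathbb R^n\to\mathbb R^m$ be smooth, and consider

$$\min_x f(x)\quad\text{subject to}\quad x\in\mathcal M=\{x:h(x)=0\}.\tag{P}$$

Where $\mathrm Dh(x)$ has rank $m$, the least-squares multipliers $\lambda(x)=(\mathrm Dh(x)^*)^\dagger\nabla f(x)$ define the augmented Lagrangian of Fletcher (1970),

$$g(x)=f(x)-\langle\lambda(x),h(x)\rangle+\beta\|h(x)\|^2 .$$

Goyens et al. (2022) minimize $g$ to reach approximate first- and second-order critical points of (P) in $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-3})$ iterations. These exponents match those of standard Riemannian methods. The constants, however, depend on $h$, whereas the problem depends only on $f$ and $\mathcal M$.

One may hope to control the constants by choosing $h$ well. This is possible for hypersurfaces (Lerario and Stecconi, 2020). It also seems plausible when $\mathcal M$ is given by well-conditioned equations of which a few are redundant: for linear equations, it suffices to pass to an orthonormal basis of the row space.

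We show that this hope fails for quadratic equations, and we determine the worst-case loss. Sections 1.1 and 1.2 fix the setting, and Section 1.3 lists the results. Earlier work, including the sources of our tools, is discussed in Appendix A.

### 1.1 Assumptions

Goyens et al. (2022) impose three conditions on $h$. They involve constants $R,\underline\sigma,C_h>0$ and the set $\mathcal C=\{x:\|h(x)\|\le R\}$.

**A1.** The $m$th singular value of $\mathrm Dh$ is at least $\underline\sigma$ throughout $\mathcal C$.

**A2.** The set $\mathcal C$ is compact.

**A3.** $\|h(x+\xi)-h(x)-\mathrm Dh(x)[\xi]\|\le C_h\|\xi\|^2$ for $x\in\mathcal C$ and $\xi\in\mathbb R^n$.

They measure stationarity by the Riemannian gradient on the level set $\mathcal M_x$ of $h$ through $x$:

$$\operatorname{grad}_{\mathcal M_x}f(x)=\nabla f(x)-\mathrm Dh(x)^*\lambda(x).$$

Its norm is the usual KKT residual, $\min_\mu\|\nabla f(x)-\mathrm Dh(x)^*\mu\|$.

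We refer to two of their results. Both hold under A1–A3 when $\beta$ exceeds an explicit threshold $\overline\beta$. Their Corollary 2.3 gives

$$\|\operatorname{grad}_{\mathcal M_x}f(x)\|\le2\|\nabla g(x)\|\qquad\text{for all }x\in\mathcal C.\tag{1.1}$$

Their Theorem 3.5 bounds the number of iterations from $x_0\in\mathcal C$ to gradient tolerance $\varepsilon_1$. For every choice of line-search parameters, both bounds in that theorem are at least

$$2L_g\,\big(g(x_0)-\min_{\mathcal C}g\big)\,\varepsilon_1^{-2},\qquad\text{where }L_g=\max_{\mathcal C}\|\nabla^2g\|.\tag{1.2}$$

### 1.2 Regular equations and redundant systems

Throughout, $\mathcal M\subset\mathbb R^n$ is a compact smooth submanifold without boundary, of dimension $d\ge1$ and codimension $m=n-d\ge1$. Norms are Euclidean norms or the induced operator norms. We write $P_x$ for the orthogonal projector onto the normal space at $x$.

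The *reach* of $\mathcal M$ is at least $\tau$ if every point $x$ at distance less than $\tau$ from $\mathcal M$ has a unique nearest point $\operatorname{pr}(x)\in\mathcal M$. By Federer (1959, Theorem 4.18), this is equivalent to

$$\|P_x(y-x)\|\le\|y-x\|^2/(2\tau)\qquad\text{for all }x,y\in\mathcal M.\tag{1.3}$$

The second fundamental form then has norm at most $1/\tau$.

**Definition 1.1.** A *regular equation* for $\mathcal M$ is a smooth map $h$ from a neighborhood of $\mathcal M$ to $\mathbb R^m$ such that $h=0$ and $\operatorname{rank}\mathrm Dh=m$ on $\mathcal M$. Its *condition number* is

$$\omega(h)=\max_{x\in\mathcal M}\ \max_{\|\xi\|=\|\zeta\|=1}\big\|\mathrm Dh(x)^\dagger\,\mathrm D^2h(x)[\xi,\zeta]\big\|.$$

We let $\omega(\mathcal M)$ be the infimum of $\omega(h)$ over all regular equations.

By polarization, it suffices to take $\xi=\zeta$. Hence every $h$ with zero set $\mathcal M$ which satisfies A1 and A3 obeys

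$$C_h/\underline\sigma\ \ge\ \omega(\mathcal M)/2.\tag{1.4}$$

A regular equation trivializes the normal bundle, so some manifolds have none. That obstruction is classical. Our concern is with manifolds that do have regular equations.

**Definition 1.2.** Let $K\ge1$. A polynomial map $H\colon\mathbb R^n\to\mathbb R^{m+r}$ of degree at most two is a *$K$-conditioned system with $r$ redundant equations* if:

- its zero set $\mathcal M$ is a compact submanifold of codimension $m$ contained in $[-K,K]^n$;
- at every point of $\mathcal M$, the Jacobian $\mathrm DH$ has rank $m$ and its nonzero singular values lie in $[1/K,K]$;
- $\|\mathrm D^2H\|\le K$.

For $x,y\in\mathcal M$, we have $\mathrm DH(x)[y-x]=-\frac12\mathrm D^2H[y-x,y-x]$. By (1.3), the zero set of such a system has reach at least $K^{-2}$.

### 1.3 Contributions

Our main result combines Theorems 3.6 and 4.1.

**Theorem (informal statement).** *Fix $d$ and $K$. Consider the $d$-dimensional manifolds in $\mathbb R^n$ which are defined by a $K$-conditioned system with $r$ redundant equations and which admit a regular equation. If $r\le1$, then $\omega(\mathcal M)$ is bounded independently of $n$. If $r=2$, $d=13$ and $K$ is large enough, then the worst-case value of $\omega(\mathcal M)$ is $2^{2^{\Theta(n)}}$.*

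- The manifolds in the lower bound admit global equations satisfying A1–A3, so the theory of Goyens et al. (2022) applies to them. The lower bound covers all smooth regular equations, polynomial or not.
- For each such equation, we exhibit a well-conditioned quadratic cost for which the constant $L_g$ in (1.2) is doubly exponential for every $\beta>\overline\beta$. The same holds for any other smooth penalty which is critical at the solution and satisfies (1.1). See Corollary 3.7.
- On the same problems, a Fletcher-type penalty built from the redundant system is well conditioned at the solution (Remark 3.8). Thus, the loss is caused by requiring independent gradients.

These are lower bounds on conditioning and on the constants in complexity guarantees. We do not claim a lower bound on the oracle complexity of arbitrary algorithms. The upper bounds concern equations defined near $\mathcal M$, as in Definition 1.1.

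## 2 Properties of regular equations

We first show that $\omega(\mathcal M)$ limits smooth exact penalties. We then give a way to bound it from below.

### 2.1 Consequences for exact penalties

**Proposition 2.1.** *Let $\mathcal M$ have reach at least $\tau$, and let $h$ be a regular equation for it. There exists $y\in\mathbb R^n$ at distance $\tau/2$ from $\mathcal M$ such that $f(x)=\frac12\|x-y\|^2$ has the following properties.*

1. *It has a unique minimizer $x^*$ on $\mathcal M$, and $\frac12\mathrm{Id}\preceq\operatorname{Hess}_{\mathcal M}f(x^*)\preceq\frac32\mathrm{Id}$.*
2. *If a $C^2$ function $\phi$ satisfies $\nabla\phi(x^*)=0$ and $\|\operatorname{grad}_{\mathcal M_x}f(x)\|\le\Gamma\|\nabla\phi(x)\|$ for all $x$ near $x^*$, then*
$$\Gamma\,\|\nabla^2\phi(x^*)\|\ge\frac{\tau\,\omega(\mathcal M)-1}{2}.$$

*Proof.* Let $\omega_\times$ be the maximum of $\|\mathrm Dh(x)^\dagger\mathrm D^2h(x)[t,\nu]\|$ over $x\in\mathcal M$, unit tangent vectors $t$ and unit normal vectors $\nu$.

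The map $\tilde h(x)=\mathrm Dh(\operatorname{pr}x)[x-\operatorname{pr}x]$ is a regular equation with $\mathrm D\tilde h=\mathrm Dh$ on $\mathcal M$. Thus $\mathrm D^2\tilde h[t,\cdot]=\mathrm D^2h[t,\cdot]$ for tangent $t$. Moreover, $\mathrm D^2\tilde h[\nu,\nu]=0$ for normal $\nu$, because $\tilde h$ is linear along normal spaces. Up to sign, $\mathrm Dh^\dagger\mathrm D^2h[t,t]$ is the second fundamental form. Splitting a unit vector into its tangent and normal parts gives

$$\omega(\mathcal M)\le\omega(\tilde h)\le1/\tau+\omega_\times .\tag{2.1}$$

Let $x^*,t,\nu$ attain $\omega_\times$. Write $\mathrm Dh^\dagger\mathrm D^2h[t,\nu]=\omega_\times e$ with $e$ a unit normal vector at $x^*$, and set $y=x^*+\tau e/2$. Then $\operatorname{pr}(y)=x^*$. The Riemannian Hessian differs from the identity by at most $\|\nabla f(x^*)\|/\tau=1/2$. This proves the first claim.

The field $G(x)=\nabla f(x)-\mathrm Dh(x)^*\lambda(x)$ vanishes at $x^*$. Since $\langle t,\nu\rangle=0$ and $\mathrm Dh(x^*)[t]=0$,

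$$\langle t,\mathrm DG(x^*)[\nu]\rangle=-\langle\lambda(x^*),\mathrm D^2h[t,\nu]\rangle=-\langle\nabla f(x^*),\omega_\times e\rangle=\tau\omega_\times/2 .$$

Evaluate $\|G\|\le\Gamma\|\nabla\phi\|$ at $x^*+s\nu$, divide by $s$ and let $s\downarrow0$. This yields $\Gamma\|\nabla^2\phi(x^*)\|\ge\tau\omega_\times/2$, and (2.1) concludes. ∎

**Lemma 2.2.** *Let $\Psi$ be a diffeomorphism of $\mathbb R^n$ such that $\mathrm D\Psi$, $(\mathrm D\Psi)^{-1}$ and $\mathrm D^2\Psi$ have norm at most $C$ on $\mathcal M$. Then $\omega(\mathcal M)\le C^3\omega(\Psi(\mathcal M))+C^2$.*

*Proof.* If $h$ is a regular equation for $\Psi(\mathcal M)$, then $h\circ\Psi$ is one for $\mathcal M$. By the chain rule, $\mathrm D^2(h\circ\Psi)[\xi,\xi]=\mathrm D(h\circ\Psi)[\zeta]$, where

$$\zeta=(\mathrm D\Psi)^{-1}\big(\mathrm Dh^\dagger\mathrm D^2h[\mathrm D\Psi\,\xi,\mathrm D\Psi\,\xi]+\mathrm D^2\Psi[\xi,\xi]\big).$$

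Applying $\mathrm D(h\circ\Psi)^\dagger$ gives an orthogonal projection of $\zeta$. ∎

### 2.2 A lower bound from Stokes' theorem

For $u,u'\in\mathbb R^3$, define the Hermitian matrices

$$\Pi(u)=\frac12\begin{pmatrix}1+u_3&u_1-iu_2\\u_1+iu_2&1-u_3\end{pmatrix},\qquad\Pi(u,u')=\Pi(u)\otimes\Pi(u')\otimes\Pi(u').$$

For $u\in S^2$, the matrix $\Pi(u)$ projects onto a complex line $\ell(u)\subset\mathbb C^2$. These lines form the Hopf bundle $\ell$. Its curvature is $\pm\frac i2\eta$, where $\eta$ is the area form of $S^2$.

Given a compact submanifold $X\subset\mathbb R^k$ and a smooth map $u\colon X\to S^2$, let

$$\mathcal M(X,u)=\big\{(x,u',v,s)\in X\times S^2\times\mathbb C^8\times\mathbb R:\ \Pi(u(x),u')v=v,\ \|v\|^2+s^2=1\big\}.$$

This is a submanifold of $\mathbb R^{k+20}$, and it is a bundle of 2-spheres over $X\times S^2$. The next result shows that it has no good regular equation if a short loop in $X$ bounds a surface which $u$ wraps many times around $S^2$.

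**Proposition 2.3.** *Let $\Sigma$ be a smooth 2-chain in $X$ whose boundary has length $|\partial\Sigma|>0$, counted with multiplicity. If $m$ is the codimension of $\mathcal M(X,u)$, then*

$$\omega(\mathcal M(X,u))^3\ \ge\ \frac{1}{4m\,|\partial\Sigma|}\left|\int_\Sigma u^*\eta\right|.$$

*Proof.* Let $h$ be a regular equation, and write $\omega=\omega(h)$. The normal bundle has connection $P\,\mathrm d$ and curvature $\Omega=P\,(\mathrm dP\wedge\mathrm dP)\,P$.

Differentiating $\mathrm Dh\,(I-P)=0$ along a unit tangent vector $t$ gives

$$P\,\mathrm dP[t]=\mathrm Dh^\dagger\,\mathrm D^2h[t,(I-P)\,\cdot\,].$$

The matrix $\mathrm dP[t]$ is symmetric and exchanges the tangent and normal spaces. Thus $\|\mathrm dP[t]\|\le\omega$, and $\|\Omega(t,t')\|\le2\omega^2$ for unit tangent vectors $t,t'$.

The columns of $E=\mathrm Dh^\dagger$ form a frame of the normal bundle. In this frame, the connection matrix is $\alpha=\mathrm Dh\,\mathrm dE=-\mathrm d(\mathrm Dh)\,E$, and the curvature matrix is $\tilde\Omega=\mathrm d\alpha+\alpha\wedge\alpha=\mathrm Dh\,\Omega\,E$. The form of Chern and Simons (1974),

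$$\mathrm{CS}=\operatorname{tr}\big(\alpha\wedge\tilde\Omega-\tfrac13\alpha\wedge\alpha\wedge\alpha\big),$$

satisfies $\mathrm d\,\mathrm{CS}=\operatorname{tr}(\Omega\wedge\Omega)$.

Conjugation by $E$ preserves traces. It turns $\tilde\Omega$ into $\Omega$, and it turns $\alpha(t)$ into the restriction of $-\mathrm Dh^\dagger\mathrm D^2h[t,\cdot]$ to the normal space. The latter has norm at most $\omega$. Therefore, on any orthonormal triple of tangent vectors,

$$|\mathrm{CS}|\le3m\cdot\omega\cdot2\omega^2+\tfrac13\cdot6m\,\omega^3=8m\omega^3.\tag{2.2}$$

Now embed $X\times S^2$ isometrically as the subset $\{v=0,\ s=1\}$. Along it, the tangent space of $\mathcal M(X,u)$ is

$$\mathrm T_xX\ \oplus\ \mathrm T_{u'}S^2\ \oplus\ \big(\ell(u(x))\otimes\ell(u')^{\otimes2}\big)\ \oplus\ 0,$$

so the tangent projector $I-P$ is block diagonal. The projector $P$ commutes with $(\mathrm dP)^2$, and $\operatorname{tr}\big((\mathrm dP)^4\big)=0$ by cyclicity of the trace. Hence

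$$\operatorname{tr}(\Omega\wedge\Omega)=\operatorname{tr}\big(P(\mathrm dP)^4\big)=-\operatorname{tr}\big((I-P)(\mathrm d(I-P))^4\big).$$

The last trace is a sum over the blocks. The first block depends only on $x$ and the second only on $u'$, so their 4-forms vanish on $\Sigma\times S^2$. The third block is a complex line bundle with curvature $\pm\frac i2(u^*\eta+2u'^*\eta)$. The real trace of the square of this curvature is $-2\,u^*\eta\wedge u'^*\eta$.

Stokes' theorem and (2.2) now give

$$8\pi\left|\int_\Sigma u^*\eta\right|=\left|\int_{\Sigma\times S^2}\operatorname{tr}(\Omega\wedge\Omega)\right|=\left|\int_{\partial\Sigma\times S^2}\mathrm{CS}\right|\le8m\omega^3\cdot4\pi|\partial\Sigma|.\qquad∎$$

## 3 A system with two redundant equations

Fix $N\ge1$. We use $\mathcal O(N)$ equations to build a pair $(X,u)$ in which a loop of bounded length bounds a chain with $|\int u^*\eta|$ of order at least $2^{2^N}$. The first exponential comes from a curve which makes $2^N$ turns. The second comes from applying a hyperbolic matrix to a torus at every turn but one.

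In this section, $C$ denotes positive constants independent of $N$, and "bounded" means bounded independently of $N$.

### 3.1 A long curve with one marked turn

The first equations, in variables $z_0,\dots,z_N\in\mathbb C$, are

$$z_{k+1}=z_k^2\quad(0\le k<N),\qquad|z_N|^2=1.\tag{S1}$$

Their solutions are $z_k=e^{i2^k\theta}$ with $\theta\in[-\pi,\pi]$.

Let $b\colon\mathbb R\to[0,1]$ be continuous, with $b(\varphi)=1$ for $|\varphi|\le\pi/2$ and $b(\varphi)=0$ for $|\varphi|\ge\pi$. Define $\tilde b(e^{i\varphi})=b(2\varphi)$ for $|\varphi|\le\pi$, and let $\rho(y)=3y^2-2y^3$. Checking the cases $|\varphi|\le\pi/2$, $\pi/2\le|\varphi|\le\pi$ and $|\varphi|\ge\pi$ shows that

$$b(2\varphi)=\rho(b(\varphi))\,\tilde b(e^{i\varphi})\qquad\text{for all }\varphi\in\mathbb R.\tag{3.1}$$

Choose real polynomials $q_0$ and $q$ in $(\operatorname{Re}z,\operatorname{Im}z)$ which map the unit circle into $[0,1]$, and which are within $1/100$ of $e^{i\theta}\mapsto b(\theta)$ and of $\tilde b$ there, respectively. We add real variables $y_0,\dots,y_N$ and the equations

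$$y_0=q_0(z_0),\qquad y_{k+1}=\rho(y_k)\,q(z_k)\quad(0\le k<N).\tag{S2}$$

**Lemma 3.1.** *Every solution of (S1)–(S2) satisfies, for all $k$,*

$$y_k\in[0,1],\qquad|y_k-b(2^k\theta)|\le1/50,\qquad|\rho'(y_k)q(z_k)|\le1/8.$$

*Proof.* The first claim holds because $\rho$ maps $[0,1]$ into itself. The second holds for $k=0$. Assume it for $k$, and let $\varphi=2^k\theta$.

If $\cos\varphi>0$, then $b(\varphi)\in\{0,1\}$. Hence $|\rho(y_k)-\rho(b(\varphi))|\le3/50^2<1/100$ and $|\rho'(y_k)|\le6/50$. By (3.1), we get $|y_{k+1}-b(2\varphi)|\le1/50$.

If $\cos\varphi\le0$, then $b(2\varphi)=\tilde b(z_k)=0$, so $y_{k+1}\le q(z_k)\le1/100$. The third claim holds in this case because $|\rho'|\le3/2$ on $[0,1]$. ∎

The remaining equations depend on these variables only through $c=c(\theta)=(z_N,y_N)$. By Lemma 3.1, this pair lies in the compact set

$$Q=\{(z,y)\in S^1\times[0,1]:\ \operatorname{Re}z\le0,\text{ or }y\le\tfrac14,\text{ or }y\ge\tfrac34\},$$

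which does not depend on $N$. As $\theta$ goes once around the circle, $z_N$ crosses the half-plane $\operatorname{Re}z>0$ exactly $2^N$ times. During the crossing $|2^N\theta|<\pi/2$, we have $y_N\ge3/4$. During the other $L=2^N-1$ crossings, we have $y_N\le1/4$.

### 3.2 A torus carried along the curve

Let $\mathbb T=\{w\in\mathbb C^2:|w_1|=|w_2|=1\}$. The group $\mathrm{SL}_2(\mathbb Z)$ acts on $\mathbb T$ through the two angles. We use the matrices

$$B=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

For $S\in\{B,J\}$, follow the embeddings $w\mapsto(\cos t\cdot w,\ \sin t\cdot Sw)$ and then $w\mapsto(\sin t\cdot Sw,\ \cos t\cdot Sw)$, each for $0\le t\le\pi/2$. After reparametrization, this is a smooth path of embeddings $\iota^S_s\colon\mathbb T\to\mathbb C^4=\mathbb R^8$, $s\in[-1,1]$, with

$$\iota^S_s(w)=(w,0)\ \text{ for }s\le-\tfrac12,\qquad\iota^S_s(w)=(Sw,0)\ \text{ for }s\ge\tfrac12.$$

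For $c=(z,y)$ in a neighborhood of $Q$ in $S^1\times\mathbb R$, define the torus

$$T_c=\begin{cases}\mathbb T\times\{0\}&\text{if }\operatorname{Re}z<1/2,\\ \iota^B_{\operatorname{Im}z}(\mathbb T)&\text{if }\operatorname{Re}z>0\text{ and }y<1/2,\\ \iota^J_{\operatorname{Im}z}(\mathbb T)&\text{if }\operatorname{Re}z>0\text{ and }y>1/2.\end{cases}$$

The cases agree where they overlap, so $T_c$ depends smoothly on $c$. All these tori lie on the sphere of radius $\sqrt2$.

Fix $e\in S^2$ and a smooth map $\Delta\colon[-1,1]\times S^1\to S^2$ of degree two which equals $e$ for $|s|\ge1/2$. Define $\upsilon_c\colon T_c\to S^2$ by $\upsilon_c(\iota^J_s(w))=\Delta(s,w_1)$ in the third case, where $s=\operatorname{Im}z$. In the other cases, let $\upsilon_c\equiv e$. This defines a smooth map $\upsilon\colon Y\to S^2$ on the closed 3-manifold

$$Y=\{(e^{i\theta},p):p\in T_{c(\theta)}\}.$$

Let $T_0=\mathbb T\times\{0\}$ denote the fiber of $Y$ over $\theta_0=-\pi/2^N$. For $k\in\mathbb Z^2$, let $\gamma_k$ be the loop $t\mapsto(e^{ik_1t},e^{ik_2t})$, $0\le t\le2\pi$, in $T_0$.

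**Lemma 3.2.** *The line bundle $\upsilon^*\ell$ is trivial. Moreover, there is a smooth 2-chain $\Sigma_0$ in $Y$ with $\partial\Sigma_0=2\gamma_{(0,1)}$ and $|\int_{\Sigma_0}\upsilon^*\eta|\ge8\pi\,2^L$.*

*Proof.* Follow the embeddings once around the circle, starting at $\theta_0$. The first crossing applies $J$, and each of the next $L$ crossings applies $B$. This identifies $Y$ with $[0,1]\times\mathbb T$, where $(1,w)$ is glued to $(0,Aw)$ and $A=B^LJ$. In these coordinates, $\upsilon$ equals $\Delta(\cdot,w_1)$ during the first crossing, and it equals $e$ elsewhere.

Since $B^L$ is symmetric and $J$ is skew-symmetric, $\operatorname{tr}A=0$. Also $\det A=1$. Thus $A^2=-I$, that is,

$$(I-A)(I+A)=2I.\tag{3.2}$$

Because $\Delta$ has degree two, the first Chern class of $\upsilon^*\ell$ is the image of twice a class in $H^2(Y,T_0;\mathbb Z)\cong H^1(\mathbb T;\mathbb Z)$. In the exact sequence

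$$H^1(T_0;\mathbb Z)\to H^2(Y,T_0;\mathbb Z)\to H^2(Y;\mathbb Z),$$

the first map is $\pm(I-A^\top)$. By (3.2), its image contains every even class. So the Chern class vanishes, and the line bundle is trivial.

Now let $k=(I+A)(0,1)^\top$. Up to orientation, the cylinder $[0,1]\times\gamma_k$ has boundary $\gamma_k-\gamma_{Ak}$. By (3.2), this cycle is homologous to $2\gamma_{(0,1)}$ inside $T_0$. We obtain $\Sigma_0$ by adding to the cylinder a suitable chain in $T_0$, where $\upsilon$ is constant. On the cylinder, $\upsilon$ has degree $\pm2k_1$. Hence $|\int_{\Sigma_0}\upsilon^*\eta|=8\pi|k_1|$, and $|k_1|=(B^L)_{11}\ge2^L$. ∎

### 3.3 Polynomial equations

We replace each torus with an algebraic approximation of the boundary of a thin tube around it, as in Seifert (1936).

The tori $T_c$ form a compact family. Fix $\delta<1/3$ such that all of them have reach at least $3\delta$. Let $\chi$ be smooth and nondecreasing, with $\chi=-1$ on $[0,\delta/2]$, $\chi=1$ on $[2\delta,\infty)$, $\chi(\delta)=0$ and $\chi'(\delta)>0$. The function $\chi(\operatorname{dist}(p,T_c))$ is smooth in $(c,p)$.

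Approximate this function and its gradient in $p$ by a polynomial, uniformly on $Q\times\{\|p\|\le5\}$. Then add $(\|p\|/4)^{2j}$ with $j$ large. The added term is nonnegative, is $C^1$-small for $\|p\|\le3$, and dominates for $\|p\|\ge5$. We obtain a polynomial $F(c,p)$ with the following properties for all $c\in Q$:

- On each normal segment of length $2\delta$ issuing from $T_c$, the function $F(c,\cdot)$ has exactly one zero. Its derivative along the segment is at least $1/C$ there.
- The function $F(c,\cdot)$ has no other zeros, and $F(c,p)\ge1$ for $\|p\|\ge5$.

Let $\operatorname{pr}_c$ be the nearest-point projection to $T_c$. Choose a polynomial map $U$ with values in $\mathbb R^3$ such that

$$\|U(c,p)-\upsilon_c(\operatorname{pr}_cp)\|<1/2\qquad\text{whenever }c\in Q\text{ and }\operatorname{dist}(p,T_c)\le2\delta.\tag{3.3}$$

None of the polynomials $q_0,q,F,U$ depends on $N$.

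We add variables $p\in\mathbb R^8$, $a\in\mathbb R^2$, $u'\in\mathbb R^3$ and $(v,s)\in\mathbb C^8\times\mathbb R$. With the abbreviations $c=(z_N,y_N)$ and $u=\|a\|^2U(c,p)$, the last equations are

$$F(c,p)=0,\tag{S3}$$

$$\|u\|^2=1,\tag{S4}$$

$$\|u'\|^2=1,\tag{S5}$$

$$(I-\Pi(u,u'))v=0,\qquad\|v\|^2+s^2=1.\tag{S6}$$

Let $X_0$ be the solution set of (S1)–(S3). The projections $\operatorname{pr}_c$ make it a bundle of 5-spheres over $Y$. Let $X$ be the solution set of (S1)–(S4). It is diffeomorphic to $X_0\times S^1$, and $u=U/\|U\|$ on $X$.

The full system, which we write as $H_0=0$, has solution set $\mathcal M_0=\mathcal M(X,u)$. This is a compact connected manifold of dimension 13, with bounded coordinates. There are $3N+33$ real variables and $3N+22$ real equations, so the number of equations exceeds the codimension by two.

**Lemma 3.3.** *On $\mathcal M_0$, the kernel of $\mathrm DH_0$ is the tangent space, and the nonzero singular values of $\mathrm DH_0$ lie in $[1/C,C]$.*

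*Proof.* Each equation has bounded degree, bounded coefficients and a bounded number of variables. Each variable occurs in a bounded number of equations. Hence $\|\mathrm DH_0\|\le C$ on $\mathcal M_0$.

The Jacobian is block lower triangular with respect to the groups (S1)–(S6) and the variables $z,y,p,a,u',(v,s)$. We check that the nonzero singular values of each diagonal block $D_j$ are at least $1/C$.

1. For a right-hand side $(r_0,\dots,r_N)$, the linearization of (S1) is solved by $\dot z_N=r_Nz_N/2$ and $\dot z_k=(\dot z_{k+1}-r_k)/(2z_k)$. Then $\|\dot z\|\le\frac12\|\dot z\|+\frac12\|r\|$, so $D_1$ has a right inverse of norm at most one.
2. The block $D_2$ is bidiagonal with unit diagonal. Its other entries are at most $1/8$ in absolute value, by Lemma 3.1.
3. The block $D_3$ is the row $\nabla_pF$, of norm at least $1/C$.
4. The block $D_4$ is a row of norm $4/\|a\|$, and $\|a\|^2=1/\|U\|\le2$.
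5. The block $D_5$ is a row of norm 2.
6. The block $D_6$ has nonzero singular values 1 and 2, because $v$ is orthogonal to the range of $I-\Pi(u,u')$.

Moreover, the solution set of the first $j$ groups is a fiber bundle over that of the first $j-1$ groups, and $\ker D_j$ is the tangent space of the fiber.

Take any vector $\xi=(\xi_1,\dots,\xi_6)$ and let $\epsilon=\|\mathrm DH_0[\xi]\|$. Suppose that $(t_1,\dots,t_{j-1})$ is tangent to the solution set of the first $j-1$ groups and is within $C\epsilon$ of $(\xi_1,\dots,\xi_{j-1})$. Lift it to a tangent vector $(t_1,\dots,t_j)$. Comparing the $j$th linearized equations at $\xi$ and at $t$ gives $\|D_j(\xi_j-t_j)\|\le C\epsilon$. After changing $t_j$ by an element of $\ker D_j$, we have $\|\xi_j-t_j\|\le C\epsilon$.

After six steps, $\xi$ is within $C\|\mathrm DH_0[\xi]\|$ of the tangent space. This proves both claims. ∎

**Lemma 3.4.** *There is a smooth 2-chain $\Sigma$ in $X$ with $0<|\partial\Sigma|\le C$ and $|\int_\Sigma u^*\eta|\ge8\pi\,2^L-C$.*

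*Proof.* The normal spaces of the tori $T_c$ form a bundle of rank six over the 3-manifold $Y$. Since $S^5$ is 4-connected, the constant unit normal $(0,0,1,0)\in\mathbb C^4$ on $T_0$ extends to a smooth unit normal field on $Y$. Move each point of $Y$ along this field to the zero of $F$, and set $a=(\|U\|^{-1/2},0)$. This defines a smooth section $\varsigma\colon Y\to X$. Let $\Sigma=\varsigma(\Sigma_0)$.

Along $\varsigma\circ\gamma_{(0,1)}$, only $p$ and $a$ vary. Their derivatives are bounded, by the implicit function theorem and the lower bound on the normal derivative of $F$. Thus $|\partial\Sigma|\le C$.

By (3.3), the vectors $(1-t)\upsilon+t\,U\circ\varsigma$ have norm at least $1/2$ for $t\in[0,1]$. Normalizing them gives a homotopy from $\upsilon$ to $u\circ\varsigma$. Since $\eta$ is closed, $\int_\Sigma u^*\eta$ and $\int_{\Sigma_0}\upsilon^*\eta$ differ by the signed area that this homotopy sweeps over $\partial\Sigma_0$. The homotopy has bounded derivatives there, so the area is bounded. Lemma 3.2 concludes. ∎

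**Lemma 3.5.** *If $n\ge28$, every submanifold of $\mathbb R^n$ diffeomorphic to $\mathcal M_0$ is the zero set of a smooth map $h\colon\mathbb R^n\to\mathbb R^{n-13}$ satisfying A1–A3.*

*Proof.* By (3.3), the map $u$ is homotopic to the composition of $X\to Y$ with $\upsilon$. So $u^*\ell$ is trivial, by Lemma 3.2. A unit section of it identifies $\mathcal M_0$ with the product of $X$ and the unit sphere bundle of $\ell^{\otimes2}\oplus\mathbb R$ over $S^2$. As a real bundle, $\ell^{\otimes2}\oplus\mathbb R\cong\mathrm TS^2\oplus\mathbb R$ is trivial. Therefore,

$$\mathcal M_0\cong X_0\times S^1\times S^2\times S^2 .$$

Realize $X_0$ in $\mathbb C\times\mathbb R^8$ by the equations $|z|^2-1=0$ and $F(c(\arg z),p)=0$, multiplying the second by a smooth cutoff which vanishes near $z=0$ and equals one for $|z|\ge1/2$. Realize the three spheres by their usual equations, and set the remaining $n-18$ coordinates to zero. We obtain a smooth map $h_1\colon\mathbb R^n\to\mathbb R^{n-13}$ whose zero set is diffeomorphic to $\mathcal M_0$. It has full rank on its zero set, and $\{\|h_1\|\le1/2\}$ is compact.

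Two embeddings of a compact $d$-manifold in $\mathbb R^n$ are isotopic when $n\ge2d+2$, and hence differ by a diffeomorphism of $\mathbb R^n$ (Hirsch, 1976, Chapter 8). Composing $h_1$ with such a diffeomorphism gives a map $h_2$ with the prescribed zero set.

Let $h=h_2/\sqrt{1+\|h_2\|^2}$. For small $R$, conditions A1 and A2 hold by compactness. Condition A3 holds for $\|\xi\|\le1$ by Taylor's theorem, and for $\|\xi\|\ge1$ because $h$ is bounded. ∎

### 3.4 The lower bound

**Theorem 3.6.** *There is an absolute constant $K$ such that, for every sufficiently large $n$, some $K$-conditioned system $H$ on $\mathbb R^n$ with two redundant equations has the following properties.*

1. *Each equation involves at most $K$ variables, and each variable occurs in at most $K$ equations.*
2. *The zero set $\mathcal M_n$ is connected and has dimension 13. It is also the zero set of a map satisfying A1–A3.*
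3. *$\omega(\mathcal M_n)\ge2^{2^{n/K}}$.*

*Proof.* It remains to make $H_0$ quadratic. For each equation separately, introduce a new variable for every monomial in its variables, of degree between two and the degree of the equation. Define each new variable by one quadratic equation, as an original variable times a variable representing a monomial of lower degree. Substitute the new variables into the original equation, which becomes affine.

This adds a bounded number of variables per equation, and equally many equations. Given $n$, take the largest $N$ for which at most $n$ variables are used, and set each unused variable to zero by one more equation. Then $N\ge n/C$ for large $n$, and the resulting system $H$ is sparse as claimed.

Let $\mu(x)$ list the monomials, followed by zeros for the unused variables. Set $\Psi(x,\xi)=(x,\xi+\mu(x))$. The zero set of $H$ is $\mathcal M_n=\Psi(\mathcal M_0\times\{0\})$, and it has bounded coordinates. By sparsity, $\mathrm D^2H$ is bounded, and so are $\mathrm D\Psi$, $(\mathrm D\Psi)^{-1}$ and $\mathrm D^2\Psi$ on $\mathcal M_0\times\{0\}$. On that set,

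$$\mathrm D(H\circ\Psi)=\begin{pmatrix}I&G_1\\0&G_2\end{pmatrix}\begin{pmatrix}\mathrm DH_0&0\\0&I\end{pmatrix}.$$

Here $G_1$ is bounded, and $G_2$ is block diagonal, with unit triangular blocks of bounded size and bounded entries. The first factor and its inverse are therefore bounded. By Lemma 3.3, $H$ is $K$-conditioned with two redundant equations, for an absolute constant $K$. Lemma 3.5 gives the second claim.

Up to the order of the coordinates, $\mathcal M_0\times\{0\}$ is $\mathcal M(X\times\{0\},u)$. Proposition 2.3 and Lemma 3.4 give

$$\omega(\mathcal M_0\times\{0\})^3\ge\frac{2^{2^N}-C}{Cn}.$$

By Lemma 2.2, $\omega(\mathcal M_n)\ge2^{2^{N-2}}$ for large $n$. The third claim follows after enlarging $K$. ∎

**Corollary 3.7.** *Let $n$ be large, and set $W=2^{2^{n/(2K)}}$. Let $h$ be any map with zero set $\mathcal M_n$ which satisfies A1–A3. Then $C_h/\underline\sigma\ge W$.*

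*Moreover, there is a cost $f(x)=\frac12\|x-y\|^2$, depending on $h$, with a unique minimizer $x^*$ on $\mathcal M_n$ and $\frac12\mathrm{Id}\preceq\operatorname{Hess}_{\mathcal M_n}f(x^*)\preceq\frac32\mathrm{Id}$, for which the following hold.*

1. *Every $C^2$ function $\phi$ with $\nabla\phi(x^*)=0$ and $\|\operatorname{grad}_{\mathcal M_x}f(x)\|\le\Gamma\|\nabla\phi(x)\|$ near $x^*$ satisfies $\Gamma\|\nabla^2\phi(x^*)\|\ge2W$.*
2. *For every $\beta>\overline\beta$, Fletcher's augmented Lagrangian satisfies $L_g\ge\|\nabla^2g(x^*)\|\ge W$.*
3. *For every $\beta>\overline\beta$ and every constant step size $t>0$, the Jacobian of $x\mapsto x-t\nabla g(x)$ at $x^*$ has spectral radius at least $1-3/W$.*

*Proof.* The bound on $C_h/\underline\sigma$ follows from (1.4). Item 1 is Proposition 2.1 with $\tau=K^{-2}$. Item 2 follows from item 1 and (1.1), since $\nabla g(x^*)=0$.

For item 3, suppose the spectral radius is less than one. Then $\nabla^2g(x^*)\succ0$ and $t<2/W$. Since $g=f$ on $\mathcal M_n$ and $\nabla g(x^*)=0$, the tangent block of $\nabla^2g(x^*)$ is the Riemannian Hessian. So the smallest eigenvalue of $\nabla^2g(x^*)$ is at most $3/2$, and the Jacobian has an eigenvalue of at least $1-3/W$. ∎

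**Remark 3.8 (Keeping the redundant equations).** For the same $f$, define near $\mathcal M_n$

$$\hat\lambda(x)=(\mathrm DH(\operatorname{pr}x)^*)^\dagger\nabla f(\operatorname{pr}x),\qquad\hat g=f-\langle\hat\lambda,H\rangle+\|H\|^2.$$

These maps are smooth because $\mathrm DH$ has constant rank on $\mathcal M_n$. We have $\nabla\hat g(x^*)=0$ and $\|\hat\lambda(x^*)\|\le1/(2K)$. Hence the matrix $S=I-\sum_i\hat\lambda_i(x^*)\nabla^2H_i$ has eigenvalues in $[\frac12,\frac32]$. At $x^*$,

$$\nabla^2\hat g=S-\mathrm DH^*\mathrm D\hat\lambda-\mathrm D\hat\lambda^*\mathrm DH+2\,\mathrm DH^*\mathrm DH.$$

The derivative $\mathrm D\hat\lambda$ vanishes on normal vectors. For tangent $t$, differentiating $P(\nabla f-\mathrm DH^*\hat\lambda)=0$ along $\mathcal M_n$ gives $PSt=\mathrm DH^*\mathrm D\hat\lambda[t]$ at $x^*$. Thus the tangent–normal block of $\nabla^2\hat g(x^*)$ vanishes, and its eigenvalues lie in $[\frac12,\frac32+2K^2]$. Near $x^*$, the KKT residual of the redundant system is at most $\|S(x-x^*)\|\le4\|\nabla\hat g(x)\|$. The product which is doubly exponential in Corollary 3.7(1) is here at most $6+8K^2$.

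## 4 Upper bounds

We now show that neither the number of redundant equations nor the doubly exponential order in Theorem 3.6 can be improved.

**Theorem 4.1.** *For every $d$ and $K$, there is a constant $C$ with the following property. Let $\mathcal M\subset\mathbb R^n$ be the $d$-dimensional zero set of a $K$-conditioned system with $r$ redundant equations, and assume that $\mathcal M$ has a regular equation. Then:*

1. *$\omega(\mathcal M)\le2^{2^{Cn}}$ for every $r$;*
2. *$\omega(\mathcal M)\le C$ if $r\le1$.*

The first part relies on the following lemma, proved in Appendix B. Simplices carry the standard metric.

**Lemma 4.2.** *For every $k$ there is a constant $C_k$ with the following property. Let $\mathcal X$ be a simplicial complex of dimension at most $k$ with $V$ simplices. Consider a trivial Euclidean vector bundle of rank at most $k$ over $\mathcal X$. Suppose each closed simplex $\sigma$ has an orthonormal frame $E_\sigma$, such that $E_\sigma^{-1}E_{\sigma'}$ is $k$-Lipschitz on every face $\sigma'$ of $\sigma$. Then there is a global orthonormal frame $E$ such that $E_\sigma^{-1}E$ is $e^{C_kV}$-Lipschitz on every $\sigma$.*

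*Proof of Theorem 4.1.* In this proof, constants depend only on $d$ and $K$.

*Covering numbers.* A subset of $\mathbb R^n$ defined by equations of degree at most two has at most $3^n$ connected components (Milnor, 1964). So the projection of $\mathcal M$ to any coordinate $d$-plane has at most $3^n$ points over each regular value. The Cauchy–Binet and area formulas give

$$\operatorname{vol}\mathcal M\le\binom nd3^n(2K)^d .$$

The reach of $\mathcal M$ is at least $K^{-2}$. We use two standard consequences; see, for example, Niyogi et al. (2008). For $x\in\mathcal M$ and $\delta$ below a constant, the volume of $\mathcal M\cap B(x,\delta)$ lies between $\delta^d/C$ and $C\delta^d$. Also, each point of this set is joined to $x$ by a path in $\mathcal M$ of length at most $2\delta$. In particular, for such $\delta$,

$$\text{every }\delta\text{-separated subset of }\mathcal M\text{ has at most }C^n\delta^{-d}\text{ points.}\tag{4.1}$$

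*Part 1: reduction to bounded rank.* We first find a subspace $Z$ of dimension $\min(n,2d+1)$ onto which every unit tangent vector projects with norm at least $\epsilon=e^{-C'n}$. If $n\le2d+1$, take $Z=\mathbb R^n$.

Otherwise, by (4.1) and $\|\mathrm dP\|\le K^2$, the set of unit tangent vectors has an $\epsilon$-net of size at most $C^n\epsilon^{-2d}$. For a uniformly random $Z$, a given unit vector projects with norm at most $2\epsilon$ with probability at most $(C\sqrt n\,\epsilon)^{2d+1}$. A union bound provides $Z$ when $C'$ is large.

The normal space $\mathrm N_x$ is the orthogonal sum of $\mathrm N'_x=\mathrm N_x\cap Z$ and $P_x(Z^\perp)$. The angle between $Z^\perp$ and the tangent space has sine at least $\epsilon$. So, if $E_0$ is an orthonormal basis of $Z^\perp$, then $P_xE_0$ is a frame of $P_x(Z^\perp)$ with singular values at least $\epsilon$.

The normal bundle is trivial by assumption. Hence $\mathrm N'$ either equals it, or is stably trivial of rank $d+1>\dim\mathcal M$. In both cases, $\mathrm N'$ is trivial, of rank at most $d+1$. The space $\mathrm N'_x$ is the orthogonal complement in $Z$ of the projected tangent space, so its projector $P'$ satisfies $\|\mathrm dP'\|\le C/\epsilon$.

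*Part 1: a controlled frame.* Let $\delta$ be a small constant times $\epsilon$, and let $\{x_i\}$ be a maximal $\delta$-separated subset of $\mathcal M$. Let $\mathcal X$ be the complex whose simplices are its subsets of diameter at most $4\delta$. By the local volume bounds, each vertex has at most $C$ neighbors. So $\mathcal X$ has dimension at most $C$, and it has $V\le e^{Cn}$ simplices by (4.1).

Map the point with barycentric coordinates $t=(t_i)$ to $\psi(t)=\operatorname{pr}(\sum_it_ix_i)$. The map $\psi$ is $C\delta$-Lipschitz on each simplex. By the choice of $\delta$, the projector $P'\circ\psi$ is 1-Lipschitz and varies by at most $1/10$ on each simplex. Projecting an orthonormal basis from one vertex and orthonormalizing gives local frames of $\psi^*\mathrm N'$ with bounded Lipschitz constants. Lemma 4.2 then provides a global orthonormal frame $E$ which is $e^{CV}$-Lipschitz on each simplex.

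A partition of unity subordinate to the balls $B(x_i,2\delta)$ defines a map $\varphi\colon\mathcal M\to\mathcal X$ with local Lipschitz constant at most $C/\delta$. It satisfies $\|\psi(\varphi(x))-x\|\le4\delta$. Mollify $E\circ\varphi\circ\operatorname{pr}$ at a small scale, restrict to $\mathcal M$, and apply $P'$. This gives a smooth frame of $\mathrm N'$ with singular values at least $1/2$ and derivative at most $\exp(e^{Cn})$.

Appending $P_xE_0$ gives a normal frame $\hat E(x)$ with singular values at least $\epsilon$. Set

$$h(x)=\hat E(\operatorname{pr}x)^\top(x-\operatorname{pr}x).$$

On $\mathcal M$, we have $\mathrm Dh=\hat E^\top$, and $\mathrm D^2h$ vanishes on pairs of normal vectors. Hence $\omega(h)\le2\max_{\mathcal M}\|\mathrm d\hat E\|/\epsilon\le2^{2^{Cn}}$.

*Part 2.* If $r=0$, then $\omega(\mathcal M)\le\omega(H)\le K^2$. If $n<4d$, part 1 suffices. So assume $r=1$ and $n\ge4d$.

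The direct sum of the line bundle $\ker\mathrm DH^*$ and the normal bundle is trivial, and so is the normal bundle. Thus $\ker\mathrm DH^*$ is orientable, and it has a smooth unit section $\kappa\colon\mathcal M\to S^m$. Differentiating $\mathrm DH^*\kappa=0$ and using $\mathrm d\kappa\perp\kappa$ gives $\|\mathrm d\kappa\|\le K^2$.

Let $\delta$ be small, and suppose that every point of $S^m$ is within $2K^2\delta$ of $\kappa(\mathcal M)$. By (4.1), the sphere is then covered by $C^n\delta^{-d}$ balls of radius $4K^2\delta$. Projecting onto the unit ball of $\mathbb R^m$ and comparing volumes gives

$$C^n\delta^{-d}(4K^2\delta)^m\ge1.$$

Since $m-d\ge n/2$, this fails for a sufficiently small constant $\delta$. Therefore, some $e\in S^m$ is at distance at least $1/C$ from $\kappa(\mathcal M)$.

Let $O(x)$ be the reflection across the hyperplane orthogonal to $\kappa(x)-e$. It satisfies $\|\mathrm dO\|\le C$, and it maps the range $\kappa(x)^\perp$ of $\mathrm DH(x)$ onto $e^\perp\cong\mathbb R^m$. Let $h(x)$ be the projection of $O(\operatorname{pr}x)H(x)$ onto $e^\perp$. On $\mathcal M$, the singular values of $\mathrm Dh$ are at least $1/K$, and $\|\mathrm D^2h\|\le K+2K\|\mathrm dO\|$. Hence $\omega(h)\le C$. ∎

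## 5 Conclusion and discussion

The guarantees of Goyens et al. (2022) depend on the equations chosen for the feasible set, and optimizing over that choice does not remove the dependence. A manifold with reach bounded below, given by a sparse and well-conditioned quadratic system, can force doubly exponential constants. By Corollary 3.7, no sharper threshold for $\beta$ and no other smooth exact penalty avoids this while keeping both independent gradients and inequality (1.1).

The example is a worst-case construction. Four of its polynomials come from the Weierstrass theorem, so we have no numerical value for $K$. We did not try to minimize the dimension 13. The lower bound concerns equations for the same set, and does not cover reformulations on a higher-dimensional manifold which maps onto $\mathcal M$. We also leave open whether Theorem 4.1 extends to growing $d$, or to global equations with control of $R$.

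Goyens et al. (2022) ask which guarantees survive when $\lambda$ is replaced by other multipliers $\hat\lambda$. Remark 3.8 gives a new reason to pursue this question. Such multipliers can accommodate redundant equations, and, at least locally, this can improve conditioning by a doubly exponential factor.

## Appendix A. Related work

### Complexity under equality constraints

Complexity guarantees for (P) have also been obtained for an augmented Lagrangian method (He et al., 2023), for quadratic penalty methods (Goyens and Grapiglia, 2026) and for sequential cubic programming (Dimou and O'Neill, 2026). For unconstrained problems, the optimal dependence on the tolerances is studied by Carmon et al. (2020) and Arjevani et al. (2020). These works take the functions defining the problem as given. We are not aware of an earlier lower bound which separates a well-conditioned redundant system from all regular descriptions of its zero set, when such descriptions exist.

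### Fletcher's augmented Lagrangian

Estrin et al. (2020) give thresholds for the penalty parameter, and Curtis et al. (2026) study local linear convergence. For regular equations, it is known that the tangent–normal block of the Hessian of Fletcher's penalty vanishes at critical points; see those two papers. Remark 3.8 uses the same cancellation for a redundant system.

### Reach and conditioning of equations

Up to a factor of two, $\omega(h)$ is the second-order term in the $\gamma$-number of Shub and Smale, maximized over $\mathcal M$. Bürgisser et al. (2018, Theorem 3.3) bound the reach of an analytic zero set from below by $1/(14\gamma)$. Conversely, Lerario and Stecconi (2020, Theorem 5) show that a compact hypersurface has an equation whose condition number is controlled by its reach and the ambient dimension. That is the closest earlier result to ours. Theorem 3.6 shows that in higher codimension, no bound polynomial in the ambient dimension, the diameter and the inverse reach is possible.

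### Origin of the tools

Repeated squaring is a standard way to encode exponentially large objects with few equations. Iterating a hyperbolic map to force large spanning surfaces is familiar in low-dimensional topology; see Hass et al. (2003). The differential form in Proposition 2.3 is due to Chern and Simons (1974).

The proof of Lemma 4.2 follows the strategy of Chambers et al. (2018), who correct an uncontrolled solution one skeleton at a time using small integer cochains. They fix the domain and let the Lipschitz constant grow, whereas we track the dependence on the size of the domain.

## Appendix B. Proof of Lemma 4.2

Constants depend only on $k$. Call a quantity *moderate* if it is at most $e^{CV}$. Fix a continuous global orthonormal frame $E$, and orient the local frames consistently with it. All changes of frame then take values in $G=\mathrm{SO}(q)$, where $q\le k$ is the rank. We may assume $q\ge2$.

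For $1\le j\le k$, write the finitely generated abelian group $\pi_j(G)$ as a sum of cyclic groups, and measure its elements by word length. Addition in $\pi_j(G)$ is induced by pointwise multiplication, and free homotopy classes coincide with based ones. We use the following classical facts (Serre, 1953):

- The rational Hurewicz map of $G$ is injective, and $\pi_j(G)$ is finite for even $j$.
- For odd $j$, the integral homology groups of $K(\mathbb Z,j)$ are finite in degrees above $j$.

We need four auxiliary statements, in which $\Lambda\ge1$.

**(a)** *A null-homotopic $\Lambda$-Lipschitz map from the boundary of a $j$-simplex to $G$ has a $C\Lambda$-Lipschitz extension to the simplex.*

For $j=1$, take a shortest path. For $j\ge2$, lift the map to the universal cover. If $q=2$, the cover is $\mathbb R$ and the claim is elementary. If $q\ge3$, we use Chambers et al. (2018, Theorem B): two homotopic $\Lambda$-Lipschitz maps from a fixed finite complex to a fixed compact simply connected Lie group are joined by a $C\Lambda$-Lipschitz homotopy. Place the homotopy to a constant map on a collar of the boundary, and extend by that constant.

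**(b)** *The class of a $\Lambda$-Lipschitz map $S^j\to G$ has length at most $C\Lambda^j$. A class of length $l$ has a $Cl$-Lipschitz representative on a $j$-simplex, equal to the identity on the boundary.*

The free coordinates of a class are integrals of finitely many fixed closed $j$-forms, and the torsion subgroup is finite. This gives the first claim. For the second, multiply fixed representatives of the generators.

**(c)** *Let $\zeta$ generate an infinite cyclic summand of $\pi_j(G)$. There is an integer $1\le t\le C$ such that, for every integer $j$-cocycle $z$ on $\mathcal X$, some continuous map $\mathcal X\to G$ is the identity element on the $(j-1)$-skeleton and has class $t\,z(\sigma)\zeta$ on each $j$-simplex $\sigma$.*

Here $j$ is odd. Build $K(\mathbb Z,j)$ from $S^j$ by attaching cells of dimension at least $j+2$, and map $S^j$ to $G$ by $\zeta$. For $i\ge j+1$, the obstruction to extending a map from the $i$-skeleton lies in the finite group $H^{i+1}(K(\mathbb Z,j);\pi_i(G))$. Taking a pointwise power of the map multiplies the obstruction by the exponent. So a suitable power extends to the next skeleton, after a change on the $i$-cells.

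In this way, we obtain a map on the $k$-skeleton whose restriction to $S^j$ represents $t\zeta$, with $t$ independent of $\mathcal X$. Compose it with a cellular map $\mathcal X\to K(\mathbb Z,j)$ which collapses the $(j-1)$-skeleton and has degree $z(\sigma)$ on each $j$-simplex $\sigma$.

**(d)** *If an integer $j$-cochain $a$ has a coboundary with moderate entries, and $1\le t\le C$ is an integer, then $a-tz$ has moderate entries for some integer cocycle $z$.*

Each row of the coboundary matrix has at most $k+1$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality, all its minors are moderate. By Cramer's rule, there is a moderate real cochain $a_0$ with the same coboundary as $a$. For the same reason, the real cocycles are spanned by at most $V$ moderate integer cocycles $z_i$. Write $a-a_0=\sum_is_iz_i$, and take $z=\sum_i\lfloor s_i/t\rfloor z_i$.

*Proof of the lemma.* Call a frame moderate on $\sigma$ if its expression in the frame $E_\sigma$ has a moderate Lipschitz constant. We make $E$ moderate on the $j$-skeleton by induction on $j$. There is nothing to do for $j=0$.

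Assume that $E$ is moderate on the $(j-1)$-skeleton. Its restriction to the boundary of each $j$-simplex is null-homotopic, because $E$ extends over that simplex. By (a), there is a moderate frame $E'$ on the $j$-skeleton which agrees with $E$ on the $(j-1)$-skeleton. Write $E=E'W$ on the $j$-skeleton. The classes of $W$ on the $j$-simplices form a cochain $a$ with values in $\pi_j(G)$.

Let $\sigma$ be a $(j+1)$-simplex. On its boundary, the map $E_\sigma^{-1}E=(E_\sigma^{-1}E')W$ is null-homotopic. So the coboundary of $a$ at $\sigma$ is minus the class of $E_\sigma^{-1}E'$ on $\partial\sigma$. By (b), this class has moderate length.

Apply (d) to each free coordinate of $a$, with the integer $t$ from (c). The torsion coordinates are already bounded. Multiplying the maps given by (c), we obtain a continuous map $W_1\colon\mathcal X\to G$, equal to the identity on the $(j-1)$-skeleton, such that $WW_1^{-1}$ has a class of moderate length on every $j$-simplex.

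By (b), the global frame $EW_1^{-1}$ is therefore homotopic on the $j$-skeleton, relative to the $(j-1)$-skeleton, to a moderate frame. The homotopy extension property gives a continuous global frame which is moderate on the $j$-skeleton. After at most $k$ steps, the frame is moderate on all of $\mathcal X$. ∎
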